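\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{example}[defi]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}

\title{Finite sample control of the FDR and of the expected number of false rejections under negative dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step up test of Benjamini and Hochberg does not control the false discovery rate (FDR) under negative dependence, and the known guarantee loses a factor of order $\log(1/\alpha)$. We show that step down tests behave differently. Under negative regression dependence they obey an optional stopping theorem, although no martingale is present. Hence the adaptive test of Gavrilov, Benjamini and Sarkar keeps its bound for the expected number of false rejections without any correction. If the true p-values are negatively dependent given the false ones, then stepping down along the unadjusted asymptotically optimal rejection curve gives $\FDR\le\alpha$ for every number of hypotheses. This test lags one rank behind the usual critical values, and no smaller lag suffices. For one-sided normal tests with correlations in $[-1/(n-1),0]$ and arbitrary means, the linear step down test controls the FDR without any lag at all levels $\alpha\le1/4$. For general negative dependence the worst case FDR is identified, up to second order terms, as the value of an optimal stopping problem. In that model explicit critical values control the FDR and still reach the optimal curve asymptotically.
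\end{abstract}

\tableofcontents

\section{Introduction}

The linear critical values $k\alpha/n$ of Benjamini and Hochberg \cite{BH} control the false discovery rate under positive regression dependence on a subset (PRDS). This holds for the step up test, see Benjamini and Yekutieli \cite{BY}, and for the step down test, see Sarkar \cite{Sarkar}. Negative dependence appears whenever test statistics share a fixed total. Examples are cell counts, overlaps of a list with disjoint categories, proportions, and deviations from a grand mean. Here the step up test exceeds its level already for two normal statistics, see Hochberg and Rom \cite{HR} and also Block et al.\ \cite{BSW}. The best general bound known to us is
\begin{align}\label{crw}
\FDR\le\alpha\,(3.18+\log(1/\alpha)),
\end{align}
which Chi et al.\ \cite{CRW} obtained from the linking theorem of Su \cite{Su}. At $\alpha=0.05$ it is more than six times the nominal level. Ramdas \cite{Ramdas} recently enlarged the rejection set of the correspondingly corrected test.

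Under independence one can go beyond linear critical values. Finner et al.\ \cite{AORC} derived the asymptotically optimal rejection curve $f_\alpha(t)=t/(t(1-\alpha)+\alpha)$, and its finite sample adjustment is studied in \cite{FGD}. Gavrilov et al.\ \cite{GBS} proved FDR control for the step down test with
\begin{align}\label{beta}
\beta_k=\frac{k\alpha}{n+1-k(1-\alpha)},\qquad k\le n.
\end{align}
Benditkis and Janssen \cite{BJ} asked which dependence this test tolerates. They assumed that a centered counting process of the true p-values is a super-martingale, and they bounded the expected number of false rejections (ENFR) by optional stopping. Under further assumptions they also bounded the FDR. Their explicit dependent examples rely on tied p-values.

The present paper shows that the conclusion of optional stopping survives under negative dependence, because the stopping time of a step down test is monotone in the p-values. The results are as follows.
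\begin{itemize}
\item The ENFR bound of \cite{BJ} holds unchanged under negative regression dependence (Theorem \ref{enfr}). This covers multinomial, hypergeometric, Dirichlet and negatively correlated normal statistics with arbitrary parameters.
\item Suppose that the true p-values are negatively dependent given the false ones. Then the curve $f_\alpha$ itself gives $\FDR\le\alpha$ for every $n$ (Theorem \ref{fdr}). The price of negative dependence is exactly one rank (Theorem \ref{sharp}).
\item The linear step down test controls the FDR at levels $\alpha\le1/4$ for all one-sided equicorrelated normal tests, including negative correlations, and for two larger classes of correlation matrices (Theorem \ref{gauss}). True and false p-values are dependent here.
\item For unrestricted negative regression dependence some loss cannot be avoided. We determine it by an optimal stopping problem (Theorem \ref{worst}) and show that it can be confined to the first critical values (Theorem \ref{frontier}).
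\end{itemize}
To our knowledge these are the first finite sample FDR guarantees for such tests under negative dependence which do not inflate the level.

Section \ref{secsd} contains the results which need no correction or a correction by one rank. Section \ref{secworst} treats the worst case. All proofs are given in Section \ref{secproofs}, and the Appendix lists negatively dependent models.

\medskip
{\bf Basics.} Consider null hypotheses $H_1,\dots,H_n$ with p-values $p=(p_1,\dots,p_n)$. The true hypotheses form the set $I_0$ of size $n_0\ge1$, and the false ones form the set $I_1$ of size $n_1$. We speak of true and false p-values accordingly. Put
\[
V(t)=\sum_{i\in I_0}\1(p_i\le t),\qquad S(t)=\sum_{i\in I_1}\1(p_i\le t),\qquad R(t)=V(t)+S(t).
\]
The level is $\alpha\in(0,1)$. The words increasing and decreasing are used in the weak sense, and coordinatewise for functions of several variables.

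\begin{defi}
Let $0=\alpha_0<\alpha_1\le\dots\le\alpha_n<1$ be critical values. The step down (SD) test rejects the hypotheses with the
\[
R=\max\{k\in\{0,\dots,n\}: R(\alpha_j)\ge j\text{ for all }1\le j\le k\}
\]
smallest p-values. Its stopping index is $K=\min(R+1,n)$.
\end{defi}

The test rejects $H_i$ iff $p_i\le\alpha_K$. The numbers of false and true rejections are therefore $V=V(\alpha_K)$ and $S=S(\alpha_K)$, and $\FDR=\E[V/R]$ with $0/0=0$. As in \cite{BJ} we use the process
\begin{align}\label{M}
M(t)=\sum_{i\in I_0}\frac{\1(p_i\le t)-t}{1-t}=V(t)-(n_0-V(t))\frac{t}{1-t}.
\end{align}
Let $p_{-i}$ be the vector $p$ without its $i$-th coordinate. We work with two dependence assumptions.
\begin{itemize}
\item[(N1)] For each $i\in I_0$ we have $P(p_i\le t)\le t$ for all $t\in[0,1]$, and $x\mapsto\E[H(p_{-i})\mid p_i=x]$ has an increasing version for every bounded, measurable, decreasing function $H$.
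\item[(N2)] The conditional distribution of $p$ given $(p_j)_{j\in I_1}$ satisfies (N1) almost surely.
\end{itemize}
Assumption (N1) is the mirror image of PRDS. It is the negative dependence through stochastic ordering of Block et al.\ \cite{BSS}, required only for $i\in I_0$. Assumption (N2) holds if the true p-values satisfy (N1) among themselves and are independent of the false ones. Both assumptions contain the basic independence model of \cite{BJ}.

\section{Results for step down procedures}\label{secsd}

The critical values (\ref{beta}) do not control the FDR under negative dependence, even if the false p-values are constant.

\begin{example}\label{ex}
Let $\alpha=1/4$, $n_1=3$ and $n_0=19$, and let the false p-values be zero. Draw one uniform point from each interval $((j-1)/19,j/19]$, independently, and assign the points to the true hypotheses in random order. Then (N1) and (N2) hold by Example \ref{models} (c). Since $\beta_4=1/20$, $\beta_5=5/77$ and $\beta_6<2/19$, the SD test has
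\[
\FDR=\frac{19}{20}\Big(\frac14+\frac{18}{77}\Big(\frac25-\frac14\Big)\Big)>0.27.
\]
\end{example}

The ENFR is not affected in this way, and we treat it first.

\subsection{Control of the expected number of false rejections}

The next theorem says that, for convex losses, negative dependence is no worse than optional stopping of independent p-values. Let $V^*(t)$ count the points in $[0,t]$ among $n_0$ independent uniform variables.

\begin{theorem}\label{stop}
Assume (N1) and consider any SD test. Let $1\le l\le n$, and let $\phi_1,\dots,\phi_l$ be increasing convex functions on $\{0,\dots,n_0\}$. Then
\begin{align}\label{comp}
\E\big[\phi_{K\wedge l}(V(\alpha_{K\wedge l}))\big]\le\sup_T\E\big[\phi_T(V^*(\alpha_T))\big],
\end{align}
where $T$ runs through the stopping times of $(V^*(\alpha_k))_k$ with values in $\{1,\dots,l\}$. In particular,
\begin{align}\label{EM}
\E[M(\alpha_{K\wedge l})]\le0\qquad\text{for all }1\le l\le n.
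\end{align}
\end{theorem}

\begin{theorem}\label{enfr}
Assume (N1) or (N2).
\begin{itemize}
\item[(a)] Every SD test with $\alpha_k\le\beta_k$, $k\le n$, satisfies
\begin{align}\label{enfrbound}
\E[V]\le\frac{\alpha}{1-\alpha}\,(\E[S]+1)\le\frac{\alpha}{1-\alpha}\,(n_1+1).
\end{align}
\item[(b)] The SD test with $\alpha_k=k\alpha/n$ also satisfies (\ref{enfrbound}). In addition,
\[
\E\big[\exp\big(sV-\alpha(e^s-1)(R+1)\big)\big]\le1\qquad\text{for all }s\ge0.
\]
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] The first inequality of (\ref{enfrbound}) is equivalent to $\E[V]/(\E[R]+1)\le\alpha$. This is control of the marginal FDR in the form of Foster and Stine \cite{FS}. For independent p-values, exponential bounds of the type in (b) are due to Katsevich and Ramdas \cite{KR}.
\item[(b)] Under PRDS with uniform true p-values the proof of (\ref{EM}) gives the opposite inequality. In this sense the martingale model of \cite{BJ} lies on the border between positive and negative dependence, and the favourable side for the ENFR is the negative one.
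\end{itemize}
\end{remark}

\subsection{Control of the FDR}

Introduce the critical values
\begin{align}\label{betastar}
\beta_1^*=\frac\alpha n,\qquad
\beta_k^*=f_\alpha^{-1}\Big(\frac{k-1}{n}\Big)=\frac{(k-1)\alpha}{n-(k-1)(1-\alpha)},\quad 2\le k\le n.
\end{align}
After a Bonferroni step this test continues until the empirical distribution function of the p-values falls below the unadjusted curve $f_\alpha$.

\begin{theorem}\label{fdr}
Assume (N2).
\begin{itemize}
\item[(a)] Every SD test with $\alpha_k\le\beta_k^*$, $k\le n$, satisfies $\FDR\le\alpha$.
\item[(b)] Every SD test with $\alpha_k\le\beta_k$, $k\le n$, satisfies $\FDR\le\E[V/(S+1)]\le\alpha/(1-\alpha)$.
\end{itemize}
\end{theorem}

Part (b) is the bound which \cite[Section 2.3]{BJ} obtained for conditional martingales. The lag of one rank in (\ref{betastar}) cannot be reduced, not even for linear critical values or only at large ranks.

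\begin{theorem}\label{sharp}
Let $0\le\eta<1$ and $k_0\in\mathbb N$. There are $n$ and a model with (N1) and (N2) in which $\FDR>\alpha$ holds for every SD test with
\[
\alpha_k\ge(k-\eta)\alpha/n\qquad\text{for }k_0\le k\le n.
\]
The same is true for the corresponding step up tests.
\end{theorem}

\begin{remark}
The critical values $\alpha\max(k-1,1)/n$ lie below both $\beta_k^*$ and $k\alpha/n$. Their SD test therefore controls the FDR under (N2) and, by Blanchard and Roquain \cite{BR}, under PRDS. The statistician need not know which of the two assumptions holds.
\end{remark}

\subsection{Negatively correlated normal test statistics}

If all statistics share one total, then the true p-values depend on the false ones and (N2) usually fails. For normal statistics a different argument applies, and no lag is needed. Let $(Z_1,\dots,Z_n)$, $n\ge2$, be jointly normal with arbitrary means $\theta_i$, unit variances and correlations $\rho_{ij}$. The covariance matrix may be singular and need not be known. We test $H_i:\theta_i\le0$ by $p_i=\bar\Phi(Z_i)$, where $\bar\Phi$ is the standard normal survival function.

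\begin{theorem}\label{gauss}
Let $\alpha\le1/4$. The SD test with $\alpha_k=k\alpha/n$ satisfies $\FDR\le\alpha$ in each of the following cases:
\begin{itemize}
\item[(a)] $-\dfrac1{n-1}\le\rho_{ij}\le0$ for all $i\ne j$;
\item[(b)] $\rho_{ij}\ge-\dfrac1{n(1+\log n)}$ for all $i\ne j$.
\end{itemize}
\end{theorem}

A common correlation is never smaller than $-1/(n-1)$. Hence the theorem covers all equicorrelated normal vectors, including the standardized deviations from the grand mean in a balanced layout. By (b) the level is kept on a neighbourhood of the set of nonnegative correlation matrices. Both statements are false for the step up test \cite{HR}.

The reason for the difference is the following. A larger null statistic pushes the other statistics down. As long as each of them moves by at most one critical value, the rejected null hypothesis fills the gap, and the SD test does not stop earlier.

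We do not know whether Theorem \ref{gauss} extends to all matrices with nonpositive correlations. These matrices satisfy (N1), so Theorem \ref{enfr} and the guarantees of the next section apply to them.

\section{Worst case results for dependent true and false p-values}\label{secworst}

Under (N1) alone the false p-values may become large as soon as a true one is small. They can thus stop the test when the false discovery proportion is high. Su \cite{Su} used adversarial false p-values of this kind for the step up test. The next theorem shows that such stopping is essentially all that negative dependence can do.

Let $0=\mu_0<\mu_1\le\mu_2\le\cdots$ and let $\Pi$ be a Poisson process with unit rate. Define
\[
\mathcal V(\mu)=\sup_T\E\Big[\frac{\Pi(\mu_T)}{T}\Big],
\]
where $T\ge1$ runs through the bounded stopping times of $(\Pi(\mu_k))_k$. This is a problem of the type studied by Chow and Robbins \cite{CR}.

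\begin{theorem}\label{worst}
Suppose that $\mu_k-\mu_{k-1}\le d\le1/4$ for all $k$, and consider the SD tests with $\alpha_k=\mu_k/n$. There is an absolute constant $C$ such that
\[
\mathcal V(\mu)-Cd^2\log(1/d)\ \le\ \sup_n\ \sup_{\mathrm{(N1)}}\FDR\ \le\ \frac{\mathcal V(\mu)}{1-d}.
\]
The lower bound also holds for all tests which reject the p-values below some random threshold smaller than $1$ and which contain the rejections of these SD tests.
\end{theorem}

Thus $\mathcal V(\mu)\le(1-d)\alpha$ is sufficient for FDR control under (N1), and $\mathcal V(\mu)\le\alpha+Cd^2\log(1/d)$ is necessary. For $\mu_k=k\alpha$, stopping at the first point of $\Pi$ gives
\[
\mathcal V(\mu)\ge\sum_{k\ge1}\frac{\alpha e^{-\alpha(k-1)}}{k}\ge\alpha\log(1/\alpha).
\]
This logarithm comes from the first $1/\alpha$ ranks. It need not be paid at large ranks, as we show next.

Choose $\gamma,\delta\in(0,1)$ and numbers $\delta_v>0$ with $\sum_{v\ge1}\delta_v\le\delta$. Write $\KL(x,t)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t}$. Put $t_1=\delta_1/n$. For integers $2\le v\le\gamma n+1$ put $m_v=n-\lceil(v-1)/\gamma\rceil+v$, and let $t_v\in(0,v/m_v)$ be the solution of
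\[
m_v\,\KL(v/m_v,t_v)=\log(1/\delta_v).
\]
The critical values are
\begin{align}\label{explicit}
\alpha_k=\max\{t_v:1\le v\le\gamma k+1\},\qquad k\le n.
\end{align}
This construction follows the exceedance controlling tests of Lehmann and Romano \cite{LR} and Guo and Romano \cite{GR}. Part (b) below shows that under (N1) its split of the level cannot be improved.

\begin{theorem}\label{frontier}
\begin{itemize}
\item[(a)] Let $(1-\gamma)(1-\delta)\ge1-\alpha$. Under (N1) the SD test (\ref{explicit}) satisfies $\FDR\le\alpha$. For $k\ge1/\gamma$ and $v=\lfloor\gamma k\rfloor+1$ we have
\begin{align}\label{lower}
\alpha_k\ge\frac{k\gamma}{n+1/\gamma-k(1-\gamma)}\Big(1-\sqrt{2\log(1/\delta_v)/v}\Big).
\end{align}
\item[(b)] Consider any sequence of SD tests with critical values $\alpha_{k,n}$ which satisfy $\FDR\le\alpha$ for all models with (N1). Suppose that $n\alpha_{1,n}\to\delta$ and $\liminf_k\liminf_n n\alpha_{k,n}/k\ge\gamma$, where $\gamma,\delta\in(0,1)$. Then $(1-\gamma)(1-\delta)\ge1-\alpha$.
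\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] Let $k_n\to\infty$ arbitrarily slowly. For large $n$ take $\delta=1/k_n$, $\gamma=(\alpha-\delta)/(1-\delta)$ and $\delta_v=\delta/(v(v+1))$. Then (\ref{lower}) gives $\alpha_k\ge(1-o(1))\beta_k$ uniformly in $k_n\le k\le n$. The optimal curve is thus reached with finite sample FDR control.
\item[(b)] The bound (\ref{crw}) only needs $P(p_i\le t\text{ for all }i\in J)\le t^{|J|}$ for $J\subset I_0$ and $t\in[0,1]$. The proof shows that this weaker condition also suffices for Theorem \ref{frontier} (a).
\item[(c)] For the test (\ref{betastar}) we have $\gamma=\delta=\alpha$ in Theorem \ref{frontier} (b). Hence (N2) cannot be replaced by (N1) in Theorem \ref{fdr} (a).
\end{itemize}
\end{remark}

\section{The proofs and technical results}\label{secproofs}

We first pass to uniform variables. For $i\in I_0$ let $F_i$ be the distribution function of $p_i$, and put
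\[
U_i=(1-\varepsilon_i)F_i(p_i-)+\varepsilon_iF_i(p_i),
\]
where the $\varepsilon_i$ are i.i.d.\ uniform and independent of $p$. Then $U_i$ is uniform and $p_i=F_i^{-1}(U_i)$ almost surely, see R\"uschendorf \cite{Ru}. For fixed $\varepsilon_i$ the variable $U_i$ is increasing in $p_i$, and $U_i\le F_i(p_i)\le p_i$. Define
\[
V_k=\sum_{i\in I_0}\1(U_i\le\alpha_k)\ge V(\alpha_k),\qquad h_k=\frac{\alpha_k-\alpha_{k-1}}{1-\alpha_{k-1}},
\]
so that $V_0=0$ almost surely. We need the operators
\[
B_kg(m)=\E\big[g(m+\Bin(n_0-m,h_k))\big],\qquad P_kg(m)=\E\big[g(m+\Poi(\mu_k-\mu_{k-1}))\big].
\]
The next lemma replaces the martingale property. It is in the spirit of the N-demimartingales of Christofides \cite{Ch}, and its proof exchanges one variable at a time as in Shao \cite{Shao}.

\begin{lemma}\label{step}
Assume (N1). Let $g$ be increasing and convex and let $1\le k\le n$. Then
\[
\E[\1(K\ge k)\,g(V_k)]\le\E[\1(K\ge k)\,B_kg(V_{k-1})].
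\]
If $\alpha_j=\mu_j/n$ and $\mu_j-\mu_{j-1}<1$ for all $j$, and $g$ is defined on $\mathbb N_0$, then $B_k$ may be replaced by $P_k$.
\end{lemma}

\begin{proof}
Let $\xi_i$, $i\in I_0$, be Bernoulli variables with parameter $h_k$, independent of each other and of everything else. Put
\[
y_i=\1(U_i\le\alpha_k),\qquad \tilde y_i=\max(\1(U_i\le\alpha_{k-1}),\xi_i),\qquad m_i=\sum_{j<i}\tilde y_j+\sum_{j>i}y_j,
\]
where all indices belong to $I_0$. A telescoping sum gives
\begin{align}\label{tele}
g(V_k)-g\Big(\sum_i\tilde y_i\Big)=\sum_i\big(g(m_i+1)-g(m_i)\big)\,\1(U_i>\alpha_{k-1})\,(y_i-\xi_i).
\end{align}
We have $\{K\ge k\}=\{R(\alpha_l)\ge l\text{ for all }1\le l\le k-1\}$. On $\{U_i>\alpha_{k-1}\}$ also $p_i>\alpha_{k-1}$ holds. There $\1(K\ge k)$ equals
\[
A_i=\1\big(\#\{j\le n: j\ne i,\ p_j\le\alpha_l\}\ge l\text{ for all }1\le l\le k-1\big).
\]
For fixed $(\varepsilon_j,\xi_j)_{j\ne i}$ both $A_i$ and $g(m_i+1)-g(m_i)$ are nonnegative decreasing functions of $p_{-i}$. Averaging their product over these auxiliary variables gives a bounded decreasing function $H(p_{-i})$. By (N1) and $p_i=F_i^{-1}(U_i)$ we can write $\E[H(p_{-i})\mid p_i,\varepsilon_i]=G(U_i)$ with $G$ increasing.

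Multiply (\ref{tele}) by $\1(K\ge k)$ and take expectations. The $i$-th summand becomes
\[
\int_{\alpha_{k-1}}^1G(u)\big(\1(u\le\alpha_k)-h_k\big)\,du\le G(\alpha_k)\int_{\alpha_{k-1}}^1\big(\1(u\le\alpha_k)-h_k\big)\,du=0.
\]
Given $p$ and $\varepsilon$, the sum $\sum_i\tilde y_i$ is distributed as $V_{k-1}+\Bin(n_0-V_{k-1},h_k)$. This proves the first assertion.

On $\{K\ge k\}$ we have $n_0-V_{k-1}\le n-R(\alpha_{k-1})\le n+1-k$. In the second situation $\mu_{k-1}\le k-1$, and therefore
\[
(n_0-V_{k-1})h_k\le(n+1-k)\frac{\mu_k-\mu_{k-1}}{n-\mu_{k-1}}\le\mu_k-\mu_{k-1}.
\]
A binomial variable is smaller in the convex order than the Poisson variable with the same mean. Hence $B_kg(V_{k-1})\le P_kg(V_{k-1})$ on $\{K\ge k\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stop}]
The sequence $V^*(\alpha_k)$ is a Markov chain with transition operators $B_k$. Put $u_l=\phi_l$, $u_k=\max(\phi_k,B_{k+1}u_{k+1})$ for $1\le k<l$, and $u_0=B_1u_1$. By backward induction $u_0(0)$ is the right hand side of (\ref{comp}).

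For the forward difference $\Delta$ and $j=1,2$ we have
\[
\Delta^jB_kg(m)=(1-h_k)^j\,\E\big[\Delta^jg(m+\Bin(n_0-m-j,h_k))\big].
\]
Thus all $u_k$ are increasing and convex. Since $B_ku_k\le u_{k-1}$, Lemma \ref{step} yields
\begin{align}\label{sum}
\E[u_{K\wedge l}(V_{K\wedge l})]-u_0(0)=\sum_{k=1}^l\E\big[\1(K\ge k)\big(u_k(V_k)-u_{k-1}(V_{k-1})\big)\big]\le0.
\end{align}
Now (\ref{comp}) follows from $\phi_k(V(\alpha_k))\le u_k(V_k)$. For (\ref{EM}) take $\phi_k(m)=(m-n_0\alpha_k)/(1-\alpha_k)$, $k\ge0$. Then $B_k\phi_k=\phi_{k-1}$, so $u_0(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{enfr}]
By conditioning it suffices to treat (N1), and it suffices to prove $\E[V]\le\alpha(\E[R]+1)$ in place of (\ref{enfrbound}).

(a) Note that $\beta_k/(1-\beta_k)=k\alpha/(n+1-k)$ and $n_0-V\le n-R$. If $R<n$, then $K=R+1$, and (\ref{M}) gives
\begin{align}\label{path}
V\le M(\alpha_K)+\alpha(R+1).
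\end{align}
If $R=n$, then $V=M(\alpha_K)$, so (\ref{path}) holds again. Take expectations and use (\ref{EM}) with $l=n$.

(b) Here $\mu_k=k\alpha$. Both choices $u_k(m)=m-k\alpha$ and $u_k(m)=\exp(sm-k\alpha(e^s-1))$ are increasing and convex and satisfy $P_ku_k=u_{k-1}$. By the second part of Lemma \ref{step}, inequality (\ref{sum}) holds for them with $l=n$. The assertions follow from $V\le V_K$ and $K\le R+1$.
\end{proof}

For Theorem \ref{fdr} we need a weighted form of (\ref{EM}). The distinction by sign in its proof is adapted from the proof of the bound $\alpha/(1-\alpha)$ in \cite{BJ}.

\begin{lemma}\label{weights}
Assume (N1) and let the false p-values be constant. Then $\E[w_KM(\alpha_K)]\le0$ for all numbers $w_1\ge\dots\ge w_n\ge0$.
\end{lemma}

\begin{proof}
Put $D_k=\E[M(\alpha_K)\1(K\le k)]$, so that $D_0=0$. We show $D_k\le0$ by induction. Let $1\le k<n$ and define the constant
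\[
b_k=\frac{k-1-S(\alpha_k)-n_0\alpha_k}{1-\alpha_k}.
\]
On $\{K=k\}$ we have $R(\alpha_k)=k-1$, and hence $M(\alpha_k)=b_k$. On $\{K>k\}$ we have $R(\alpha_k)\ge k$, and hence $M(\alpha_k)\ge b_k$. If $b_k<0$, then $D_k\le D_{k-1}\le0$. If $b_k\ge0$, then (\ref{EM}) gives
\[
D_k\le D_k+\E[M(\alpha_k)\1(K>k)]=\E[M(\alpha_{K\wedge k})]\le0.
\]
Finally $D_n\le0$ is (\ref{EM}) with $l=n$. With $w_{n+1}=0$, summation by parts yields $\E[w_KM(\alpha_K)]=\sum_k(w_k-w_{k+1})D_k\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fdr}]
Condition on the false p-values, so that Lemma \ref{weights} applies.

(a) If $S(\alpha_1)=0$, then $\FDR\le P(V(\alpha_1)\ge1)\le n_0\alpha_1\le\alpha$. Otherwise $R\ge1$ and $n\ge2$. Put $w_k=1/\max(k-1,1)$. For $R<n$ we have $K=R+1$ and $\beta_K^*/(1-\beta_K^*)=\alpha R/(n-R)$. Then (\ref{M}) gives $V\le M(\alpha_K)+\alpha R$, that is,
\[
V/R\le w_KM(\alpha_K)+\alpha.
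\]
For $R=n$ this inequality holds as well, since $M(\alpha_K)=V$ and $w_n\ge1/n$. Take expectations.

(b) By (\ref{path}) we have $(1-\alpha)V\le M(\alpha_K)+\alpha(S+1)$. Divide by $S+1$ and apply Lemma \ref{weights} with $w_k=1/(S(\alpha_k)+1)$. The inequality $V/R\le V/(S+1)$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let there be $a\ge k_0$ false p-values, all equal to zero. Let $v\ge0$ be the largest integer with $(1-\alpha)v<\alpha(a-\eta)$. Draw one uniform point from each interval $((j-1)/n_0,j/n_0]$, $j\le v$, and $n_0-v$ uniform points from $(v/n_0,1]$, all independently. Assign them to the true hypotheses in random order. By Example \ref{models} (c) the assumptions (N1) and (N2) hold.

The false discovery proportion is $\psi(V)$ with the increasing function $\psi(s)=s/(a+s)$, and the first $a$ critical values play no role. It is therefore enough to consider the SD test with $\alpha_k=(k-\eta)\alpha/n$.

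Let $n_0\to\infty$ with $a$ fixed. For $j\le v$ we have $j<\alpha(a+j-\eta)$. Hence the first $v$ true p-values are rejected once $n_0$ is large. The remaining ones, multiplied by $n_0$, converge to a unit Poisson process on $(v,\infty)$. Thus $V$ converges in distribution to $v+Y$, where
\[
Y=\min\{j\ge0:\Pi(x+\alpha j)\le j\},\qquad x=\alpha(a+v+1-\eta)-v\in(\alpha,1].
\]
The variable $Y$ is the total size of a branching process with $\Poi(x)$ ancestors and $\Poi(\alpha)$ offspring. It has mean $x/(1-\alpha)$ and variance $x/(1-\alpha)^3$. With $s_0=\alpha a/(1-\alpha)$ we get
\[
\E[v+Y-s_0]=\frac{\alpha(1-\eta)}{1-\alpha},\qquad\E[(v+Y-s_0)^2]\le C_\alpha,
\]
where $C_\alpha$ does not depend on $a$. Moreover $\psi(s_0)=\alpha$, $\psi'(s_0)=(1-\alpha)^2/a$ and $\psi''\ge-2/a^2$ on $[0,\infty)$. Consequently
\[
\lim_{n_0\to\infty}\FDR\ge\alpha+\frac{\alpha(1-\alpha)(1-\eta)}{a}-\frac{C_\alpha}{a^2},
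\]
which exceeds $\alpha$ for large $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
If $n_1=0$, then $\FDR=P(R\ge1)\le n\alpha_1=\alpha$. So let $n_0\le n-1$. Put $m=n-1$ in case (a) and $m=n(1+\log n)$ in case (b). Then $\rho_{ij}\ge-1/m$ in both cases. Let $c_k=\bar\Phi^{-1}(k\alpha/n)$ and $g_k=c_{k-1}-c_k$. Since $\bar\Phi^{-1}$ is convex on $(0,1/2]$, we have $g_2\ge\dots\ge g_n>0$.

\emph{Step 1: leaving out one statistic.} Fix $i\in I_0$. The variables $W_j=Z_j-\rho_{ij}Z_i$, $j\ne i$, are jointly independent of $Z_i$, and we condition on them. Let $Y_1(z)\ge\dots\ge Y_{n-1}(z)$ be the ordered values of $W_j+\rho_{ij}z$, and put
\[
\kappa(z)=1+\max\{r\in\{0,\dots,n-1\}:Y_l(z)\ge c_l\text{ for all }1\le l\le r\}.
\]
When $Z_i=z$, exactly $\kappa(z)-1$ of the other statistics are at least $c_{\kappa(z)}$. This gives the first of the following two facts.
\begin{itemize}
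\item[(i)] $H_i$ is rejected iff $z\ge c_{\kappa(z)}$. If it is not rejected, then $R=\kappa(z)-1$.
\item[(ii)] If $H_i$ is rejected and $Y_{l-1}(z)\ge c_l$ for all $2\le l\le r$, then $R\ge r$.
\end{itemize}
To see (ii), suppose that $l=R+1\le r$. Then $Z_i$ and $l-1$ other statistics are at least $c_l$, which contradicts the definition of $R$.

\emph{Step 2: the contribution of $H_i$.} By (i), the set of all $z$ at which $H_i$ is rejected is $\bigcup_k\{z\ge c_k:\kappa(z)\ge k\}$. It is closed, nonempty and bounded below. Let $z^*$ be its minimum and put $k=\kappa(z^*)$, so that $z^*\ge c_k$. For $z\ge z^*$ and $2\le l\le k$ we have
\[
Y_{l-1}(z)\ge Y_{l-1}(z^*)-\frac{z-z^*}{m}\ge c_l+g_l-\frac{z-z^*}{m}.
\]
Let $2\le r\le k$. By (ii) and the monotonicity of the gaps, a rejection of $H_i$ at some $z\le z^*+mg_r$ implies $R\ge r$. Therefore
\[
\frac{\1(H_i\text{ rejected})}{R}\le\frac{\1(Z_i\ge c_k)}{k}+\sum_{r=2}^k\frac{\1(Z_i>c_k+mg_r)}{r(r-1)}.
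\]
Since $c_r-c_k\le(k-r)g_r$, we have $c_k+mg_r\ge c_r+sg_r$ with $s=m-k+r\ge1$. The log-concavity of $\bar\Phi$ gives
\[
\bar\Phi(c_r+sg_r)\le\bar\Phi(c_r)\Big(\frac{\bar\Phi(c_{r-1})}{\bar\Phi(c_r)}\Big)^s=\frac{r\alpha}{n}\Big(1-\frac1r\Big)^s.
\]
Because $\theta_i\le0$, we arrive at
\begin{align}\label{cost}
\E\Big[\frac{\1(H_i\text{ rejected})}{R}\,\Big|\,W\Big]\le\frac\alpha n(1+e_k),\qquad e_k=\sum_{r=2}^k\frac1r\Big(1-\frac1r\Big)^{m-k+r-1}.
\end{align}

\emph{Step 3: case (b).} Each summand of $e_k$ is at most $r^{-1}\exp(-(n\log n)/r)$. On $2\le r\le n$ this expression is largest at $r=n$, where it equals $n^{-2}$. Hence $e_k\le1/n$ and $\FDR\le(n-1)\frac\alpha n(1+\frac1n)\le\alpha$.

\emph{Step 4: case (a).} For $x\in[0,1/2]$ and integers $j\ge0$ we have $x(1-x)^j\le1/(2(j+1))$. The exponents in $e_k$ are at least $n-k$, and thus
\begin{align}\label{ek}
e_k\le\frac{k-1}{2(n+1-k)}.
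\end{align}
To pay for this term we distribute most of the level among the accepted hypotheses, as in the proof of \cite{GBS}. Put
\[
w_i=\frac1{1+\alpha}\Big(\frac{\1(H_i\text{ not rejected})}{n-R}+\frac{\alpha}{n-1}\Big),
\]
so that $\sum_{i\in I_0}w_i\le1$. As all $\rho_{ij}\le0$, the function $\kappa$ is decreasing. If $Z_i<c_k$, then $Z_i<z^*$. In that case $H_i$ is not rejected and $n-R\le n+1-k$ by (i). This event has conditional probability at least $1-k\alpha/n$. Hence
\[
n\,\E[w_i\mid W]\ge1+\frac1{1+\alpha}\Big(\frac{(1-\alpha)k-1}{n+1-k}+\frac\alpha{n-1}\Big).
\]
Together with (\ref{ek}) this yields
\[
(1+\alpha)(n+1-k)\big(n\,\E[w_i\mid W]-1-e_k\big)\ge\frac{1-3\alpha}{2}(k-1)-\alpha\,\frac{k-2}{n-1}.
\]
The right hand side is nonnegative for $k\le2$. For $k\ge3$ we use $\frac{k-2}{n-1}\le\frac{k-2}{k-1}\le\frac{k-1}4$ and obtain the lower bound $(k-1)(2-7\alpha)/4\ge0$. Thus the left hand side of (\ref{cost}) is at most $\alpha\,\E[w_i\mid W]$. Taking expectations and summing over $i\in I_0$ gives $\FDR\le\alpha$.
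\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
For a horizon $L$ define
\[
u_L(m)=\frac mL,\qquad u_k(m)=\max\Big(\frac mk,\,P_{k+1}u_{k+1}(m)\Big)\quad(1\le k<L),\qquad u_0=P_1u_1.
\]
Then $\mathcal V_L=u_0(0)$ is the optimal value over $T\le L$, and $\mathcal V_L\uparrow\mathcal V(\mu)$. By induction each $u_k$, $k\ge1$, is nonnegative, increasing and convex, and its increments are at most $1/k$.

\emph{Upper bound.} Take $L=n$. By Lemma \ref{step} the variable
\[
\sum_{k\le K}\big(u_k(V_k)-P_ku_k(V_{k-1})\big)=u_K(V_K)-u_0(0)+\sum_{k\le K}(u_{k-1}-P_ku_k)(V_{k-1})
\]
has nonpositive mean. All terms of the last sum are nonnegative, and we keep only the one with $k=K$. Thus the nonnegative variable
\[
X=u_K(V_K)+u_{K-1}(V_{K-1})-P_Ku_K(V_{K-1})
\]
satisfies $\E[X]\le\mathcal V(\mu)$. It remains to show $X\ge(1-d)V/R$. This is clear if $V=0$. If $R=n$, then $X\ge u_n(V_n)\ge V/n$. In the remaining case $V\ge1$, $K=R+1$ and $V=V(\alpha_R)\le V_R$. Since $P_Ku_K(V_{K-1})\le u_K(V_K)+d/K$, we get
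\[
X\ge u_R(V_R)-\frac dK\ge\frac{V-d}{R}\ge(1-d)\frac VR.
\]

\emph{Lower bound.} Fix $L$. The function $m\mapsto u_k(m)-m/k$ is nonnegative and decreasing. For counts $N_k$ the optimal rule therefore has the form $T=\min\{k\ge1:N_k\ge b_k\}$ with $b_k\in[0,\infty]$ and $b_L=0$.

Let $n_1=L$, let the true p-values be i.i.d.\ uniform, and apply this rule to $N_k=V(\alpha_k)$. Put
\[
A=\max_{0\le k\le T}(k-N_k)\in\{0,\dots,L\}.
\]
Set the first $A$ false p-values equal to $0$ and the others equal to $1$. Both $T$ and $A$ are increasing in the true p-values. So the false p-values are decreasing functions of independent true ones, and (N1) holds.

For $k\le T$ we have $R(\alpha_k)=A+N_k\ge k$. Hence $R\ge T$, $V\ge N_T$ and $S=A$. This remains true for the larger tests named in the theorem. With $Q_k=\max_{0\le j\le k}(N_k-N_j-(k-j))$ we have $A+N_T=T+Q_T$, and thus
\[
\frac VR\ge\frac{N_T}{T+Q_T}\ge\frac{N_T}{T}-\frac{Q_T}{T}.
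\]
As $n\to\infty$, the vector $(N_k)_{k\le L}$ converges in distribution to $(\Pi(\mu_k))_{k\le L}$, and the middle term is bounded. It follows that
\[
\liminf_n\FDR\ge\mathcal V_L-\E\Big[\sup_k Q_k/k\Big],
\]
where $Q_k$ is now formed from $\Pi(\mu_k)$.

From $P(\Poi(jd)=j+l)\le(jd)^{j+l}/(j+l)!\le(ed)^{j+l}$ and $ed\le e/4<1$ we obtain, with an absolute constant $C_1$,
\[
\E[Q_k]\le\E[Q_k^2]\le\sum_{j\ge1}\E\big[(\Poi(jd)-j)_+^2\big]\le\sum_{j,l\ge1}l^2(ed)^{j+l}\le C_1d^2.
\]
For $q=\lceil d^{-2}\rceil$ this gives
\[
\E\Big[\sup_k\frac{Q_k}k\Big]\le\sum_{k\le q}\frac{\E[Q_k]}k+\Big(\sum_{k>q}\frac{\E[Q_k^2]}{k^2}\Big)^{1/2}\le Cd^2\log(1/d).
\]
Letting $L\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frontier}]
(a) For $z\ge1$ and $t\in(0,1)$ we have $\E[z^{V(t)}]\le(1-t+zt)^{n_0}$. Under (N1) this follows from Lemma \ref{step} with $k=1$ and $\alpha_1=t$. Under the weaker condition of \cite{CRW} it follows by expanding $\prod_{i\in I_0}(1+(z-1)\1(p_i\le t))$. For $t<x<1$ choose $z=x(1-t)/(t(1-x))$. Then
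\begin{align}\label{lr}
\E\Big[\Big(\frac xt\Big)^{V(t)}\Big(\frac{1-x}{1-t}\Big)^{n_0-V(t)}\Big]\le1,
\end{align}
and by continuity this extends to $x=1$, with $0^0=1$.

Put $E_1=\{V(t_1)\ge1\}$ and $E_v=\{V(t_v)\ge v,\ n_0-V(t_v)\le m_v-v\}$ for $v\ge2$. Clearly $P(E_1)\le\delta_1$. For $v\ge2$ take $t=t_v$ and $x=v/m_v$. On $E_v$ the variable in (\ref{lr}) is at least $\exp(m_v\KL(x,t_v))=1/\delta_v$. Hence $P(E_v)\le\delta_v$.

Suppose that $V>\gamma R$. Then $R\ge1$ and $\alpha_R=t_v$ for some $v\le\gamma R+1$. It follows that $V(t_v)=V\ge v$ and $R\ge\lceil(v-1)/\gamma\rceil$. Since $n_0-V\le n-R$, the event $E_v$ occurs. Thus $P(V>\gamma R)\le\delta$ and $\FDR\le\gamma+(1-\gamma)\delta\le\alpha$.

For (\ref{lower}) note that $\KL(x,t)=\int_t^x\frac{x-s}{s(1-s)}\,ds\ge(x-t)^2/(2x)$. Therefore
\[
t_v\ge\frac v{m_v}\Big(1-\sqrt{2\log(1/\delta_v)/v}\Big).
\]
For $v=\lfloor\gamma k\rfloor+1$ we have $v>\gamma k$ and $m_v-v\le n-k+1/\gamma$. This proves (\ref{lower}).

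(b) Let $n_1=L$ be fixed and let $n$ be so large that $n_0\alpha_{1,n}<1$. Consider the following two scenarios.
\begin{itemize}
\item With probability $n_0\alpha_{1,n}$, one randomly chosen true p-value is uniform on $[0,\alpha_{1,n}]$, and all false p-values equal $1$.
\item Otherwise no true p-value is chosen, and all false p-values equal $0$.
\end{itemize}
In both scenarios the remaining true p-values are i.i.d.\ uniform on $(\alpha_{1,n},1]$. Each true p-value is then uniform on $[0,1]$. The conditional law of $p_{-i}$ given $p_i=x$ is constant for $x\le\alpha_{1,n}$ and constant for $x>\alpha_{1,n}$. The second law arises from the first one by lowering some coordinates at random. Hence (N1) holds.

In the first scenario $V/R=1$. For the second one let $0<\gamma'<\gamma''<\gamma$. If first $L$ and then $n$ is large, we have $n\alpha_{k,n}\ge\gamma''k$ for all $L\le k\le L/(1-\gamma')$. By the Poisson limit and the strong law of large numbers, the probability that $V(\alpha_{k,n})\ge\gamma'k$ for all these $k$ tends to one as $n\to\infty$ and then $L\to\infty$. On this event $R\ge\lfloor L/(1-\gamma')\rfloor$, so $V/R=1-L/R\ge\gamma'-O(1/L)$. We conclude that $\alpha\ge\delta+(1-\delta)\gamma'$. Now let $\gamma'\uparrow\gamma$.
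\end{proof}

\section*{Appendix. Examples of negatively dependent models}

The dependence properties below are well known, see \cite{BSS}. In (a) and (b) each p-value is a decreasing function of its own statistic, and the true p-values are assumed to satisfy $P(p_i\le t)\le t$. It then suffices to check that the other statistics decrease stochastically when the value of one statistic increases.

\begin{example}\label{models}
\begin{itemize}
\item[(a)] (Normal statistics) If all correlations are nonpositive, then (N1) holds for arbitrary means. This follows from the representation $Z_j=W_j+\rho_{ij}Z_i$ in the proof of Theorem \ref{gauss}.
\item[(b)] (Fixed totals) Efron \cite{Efron} proved that independent variables with log-concave densities or mass functions are jointly stochastically increasing in their sum. Condition such variables on the total $s$. Given that one of them equals $x$, the others are conditioned on the sum $s-x$, so (N1) holds. This covers multinomial counts with arbitrary cell probabilities, and multivariate hypergeometric counts including Fisher's noncentral version. For a Dirichlet vector the other coordinates equal $1-x$ times a vector whose law does not depend on $x$. So (N1) holds for all its parameters.
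\item[(c)] (Stratified p-values) Split $[0,1]$ into consecutive intervals with lengths $l_j/n_0$, $l_j\in\mathbb N$. Draw $l_j$ uniform points from the $j$-th interval, all independently, and assign them to $I_0$ in random order. Every true p-value is uniform. Given $p_i=x$, the others form the same design with one point removed from the interval of $x$. Moving $x$ to a later interval replaces one of these points by a smaller one. If the false p-values are independent of the true ones, then (N1) and (N2) hold. Before the random assignment these are independent compound p-values, for which Barber and Samworth \cite{BS} studied the step up test.
\item[(d)] (Blocks) If $p$ consists of independent blocks which satisfy (N1), then $p$ satisfies (N1). If in addition no block contains both true and false hypotheses, then (N2) holds.
\end{itemize}
\end{example}

\end{document}
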